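# Exact Error Exponents for Change-point Detection by the Quantile LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciuperca and Maciak showed that, when the quantile LASSO returns the true number of change-points, it locates them within a radius much larger than $\sqrt{n\log n}$. We replace this radius by any $r\to\infty$ and determine the exponential rate of the error probability. Given the correct number, an error of size $r$ has probability $e^{-(\Gamma^\circ+o(1))r}$. The conditioning event is polynomially rare, and we find its exact order. Without conditioning, the probability of having no estimated jump within distance $r$ of a change-point is $e^{-(\Gamma+o(1))r}$. Both exponents are explicit. The upper bound behind the second statement is non-asymptotic and covers any number of change-points. For every error distribution with a continuous positive density, $\Gamma$ is the best exponent available to a procedure that is consistent in the piece-wise constant quantile model. A pruning rule recovers the number of change-points and keeps this exponent.

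*Keywords:* quantile LASSO; change-points; large deviations; efficiency; ballot estimates.

## 1. Introduction

The quantile LASSO fits a step function by one convex minimization, and it needs no moment assumptions on the errors. Its jumps are natural estimates of the change-points. This paper determines how likely they are to miss the true locations by a given distance.

For the squared loss, location errors were studied by Harchaoui and Lévy-Leduc [7]. Lin et al. [9] derived screening bounds and a filter that removes spurious jumps. Failures of exact pattern recovery are described in [12, 13], and the limit law of the fitted values inside a segment was recently obtained in [6].

For the quantile loss, Ciuperca and Maciak [2] consider a fixed number $K^*$ of fixed jumps. Their main result, Theorem 3.1, assumes that the fit has exactly $K^*$ jumps. It states that the probability of an error of size $n\delta_n$ tends to zero, where $n\delta_n\gg\sqrt{n\log n}$. Their Theorems 3.2 and 3.3 treat fits with too many and too few jumps.

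The closest later work is that of Zhang and Chatterjee [16] and Ghoshal and Chatterjee [5], who bound individual fitted values. For fixed jumps and a suitable penalty, the bounds in [16] already imply that some estimated jump lies within $O_{\mathbb P}(1)$ of each change-point. They do not identify the decay rate of the error probability, and they do not give bounded errors conditionally on a rare event.

Other robust methods [8, 10] attain the minimax localization rate up to a logarithm, and optimal rates for changes in the mean are given in [14]. Large-deviation criteria are developed in [11]. Error exponents for a change between two known distributions are studied in [15].

Our contributions are as follows.

1. We prove a finite-sample tail bound that holds simultaneously for all penalties below a constant multiple of the spacing.
2. We obtain the exact exponent in the conditional statement of [2], at every diverging radius that is small compared with the spacing. We also find the order of the probability of the conditioning event.
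3. We show that the unconditional exponent is exact, and that it is an efficiency bound for locating changes in a quantile.
4. We remove the hypothesis on the number of jumps by pruning, with no loss in the unconditional exponent.

Several tools are borrowed. The optimality conditions are those of the quantile taut string [3, 5]. Applying them on a maximal interval where the fit stays on one side of a level follows [5, 16]. The change of measure in the efficiency bound is Bahadur's [1], and the rotation argument is a form of the cycle lemma [4].

Section 2 introduces the model, and Section 3 states the results. Section 4 evaluates the exponents in examples, and Section 5 concludes. All proofs are in the appendix.

## 2. Model and Notations

Let $1=t_0^*<t_1^*<\dots<t_{K^*+1}^*=n+1$, with $K^*\ge1$, and
$$Y_i=\mu_k^*+\varepsilon_i,\qquad t_{k-1}^*\le i<t_k^*,\quad k=1,\dots,K^*+1 .$$
Write $N_k=t_k^*-t_{k-1}^*$ and $\Delta=\min_kN_k$. The $k$th jump has size $h_k=|\mu_{k+1}^*-\mu_k^*|>0$ and sign $\sigma_k$. We put $h_{\min}=\min_kh_k$ and $\sigma_0=\sigma_{K^*+1}=0$. Index intervals and radii are integer-valued, and $a\ll b$ means $a/b\to0$.

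Fix $\tau\in(0,1)$ and let $\rho_\tau(x)=x(\tau-\mathbf 1\{x<0\})$. The quantile LASSO is
$$\widehat u\in\arg\min_{u\in\mathbb R^n}\ \sum_{i=1}^n\rho_\tau(Y_i-u_i)+\Lambda\sum_{i=2}^n|u_i-u_{i-1}|,\tag{1}$$
where $\Lambda=n\lambda_n$ in the notation of [2]. The minimizer need not be unique, and our results hold for every measurable choice. Its jump set is
$$\widehat{\mathcal A}_n=\{i:\widehat u_i\ne\widehat u_{i-1}\}=\{\widehat t_1<\widehat t_2<\cdots\}.$$
For a set $A$, let
$$D_k(A)=\inf_{t\in A}|t-t_k^*|,\qquad \mathcal E(A)=\max_kD_k(A).$$
Thus $\mathcal E$ is the one-sided distance used in [2]. The oscillation of a sequence on an interval is its maximum minus its minimum there.

## 3. Theoretical Results

We use the following assumptions.

**(B1)** The errors are i.i.d. with a fixed distribution function $F$. It satisfies $F(0)=\tau$ and has a continuous positive density $f$.

**(B2)** The number $K^*$ and the levels $\mu_k^*$ do not depend on $n$.

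**(B3)** $\sqrt n\ll\Lambda\ll\Delta$.

Assumptions (A1)–(A6) of [2] imply all three, when the spacing condition is understood to include the first segment.

Define
$$d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},$$
and let $d_+(x,y)=d(x,y)\mathbf 1\{y>x\}$ and $d_-(x,y)=d(x,y)\mathbf 1\{y<x\}$. For $h>0$ and $0\le\theta<\min(\tau,1-\tau)$, put
$$\Gamma_\theta(h)=\inf_{z\in\mathbb R}\big\{d_+(\tau+\theta,F(z))+d_-(\tau-\theta,F(z-h))\big\}.$$
By monotonicity the infimum can be restricted to $[0,h]$. Hence $\Gamma_\theta(h)$ is jointly continuous, and it is nondecreasing in $h$. Our two exponents are
$$\Gamma(h)=\Gamma_0(h)=\min_{0\le z\le h}\big\{d(\tau,F(z))+d(\tau,F(z-h))\big\},\tag{2}$$
$$\Gamma^\circ(h)=\min\big\{d(\tau,F(h)),\,d(\tau,F(-h))\big\}.$$
The function minimized in (2) has negative derivative at $0$ and positive derivative at $h$. Its minimum is therefore interior, and $0<\Gamma(h)<\Gamma^\circ(h)$.

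We begin with the finite-sample bound. Let $\psi(x)=(1+x)e^{-x}$.

**Theorem 3.1.** *Assume (B1). Let $0<\theta<\min(\tau,1-\tau)$, $0\le\gamma<h_k$ and $1\le r\le\Delta$. With probability at least $1-\psi(r\Gamma_\theta(h_k-\gamma))$, every solution of (1), for every $0<\Lambda\le\theta\Delta/2$, has oscillation greater than $\gamma$ on $[t_k^*-r,t_k^*+r)$. In particular, for such $\Lambda$,*
$$\mathbb P\big[\mathcal E(\widehat{\mathcal A}_n)\ge r\big]\le K^*\,\psi\big(r\,\Gamma_\theta(h_{\min})\big).\tag{3}$$

Suppose that $\mathcal E(\widehat{\mathcal A}_n)<r\le\Delta/2$. Then $|\widehat{\mathcal A}_n|\ge K^*$, and in case of equality $\max_k|\widehat t_k-t_k^*|<r$. So (3) gives exponential bounds for the error events in all three theorems of [2].

The penalty may be chosen from the data within the stated range, and the jumps may be small. If $f\ge f_0$ on $[-h,h]$, Pinsker's inequality gives $\Gamma_\theta(h)\ge(f_0h-2\theta)_+^2$.

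**Remark 3.1.** Theorem 3.1 extends to dependent and heterogeneous data. Let $G_0,G_1:\mathbb R\to[0,1]$ be continuous and nondecreasing. Suppose that $\mathbb P[Y_i\le z\mid Y_1,\dots,Y_{i-1}]$ is at least $G_0(z)$ for the $\Delta$ indices on one side of $t_k^*$, and at most $G_1(z)$ for those on the other side. Then the first assertion holds with $\Gamma_\theta(h_k-\gamma)$ replaced by
$$\inf_z\big\{d_+(\tau+\theta,G_0(z))+d_-(\tau-\theta,G_1(z+\gamma))\big\}.\tag{4}$$
We prove the theorem in this form.

The next theorem is the sharp version of the main result of [2]. Put
$$\omega_k=N_k^{-1/2}+|\sigma_k-\sigma_{k-1}|\frac{\Lambda}{N_k},\qquad \Pi_n=\prod_{k=1}^{K^*}\omega_k\omega_{k+1}.$$

**Theorem 3.2.** *Assume (B1)–(B3).*

*(i) We have $\mathbb P[|\widehat{\mathcal A}_n|=K^*]\asymp\Pi_n$, and $\Pi_n\to0$.*

*(ii) For every sequence $r\to\infty$ with $r\ll\Delta$,*
$$\mathbb P\Big[\max_k|\widehat t_k-t_k^*|\ge r\ \Big|\ |\widehat{\mathcal A}_n|=K^*\Big]=\exp\big\{-(\Gamma^\circ(h_{\min})+o(1))\,r\big\}.$$
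*In particular, the location errors are conditionally bounded in probability.*

Take segment lengths proportional to $n$ and $\Lambda\asymp\sqrt{n\log n}$, as in [2]. Then
$$\Pi_n\asymp n^{-K^*}(\log n)^{1+\nu},$$
where $\nu$ is the number of sign changes in $\sigma_1,\dots,\sigma_{K^*}$. Dividing (3) by $\Pi_n$ would give only a radius of order $\log n$, with a smaller exponent. Part (ii) therefore needs a separate argument.

We now ask whether another estimator can improve on $\Gamma$. Fix $k$ and a sequence $r\to\infty$ with $r\le\Delta/2$. For $0<\delta\le1/2$, let $R=\lfloor(1+\delta)r\rfloor$. Let $\mathcal Q_{n,\delta}$ be the set of laws $Q$ of independent observations for which there is a number $v$ with
$$Q[Y_i\le v]=\tau\qquad\text{for all }i\in[t_k^*-R,t_k^*+R).$$
Under such a law the $\tau$-quantile does not change in this window.

We call a set-valued estimator $A_n$ *regular* if
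$$\limsup_n Q_n[D_k(A_n)<r]<1$$
for every $\delta$ and every sequence $Q_n\in\mathcal Q_{n,\delta}$. This only excludes estimators that are asymptotically certain to report a change well inside such a window.

**Theorem 3.3.** *Assume (B1), and let $h_k=h$ be fixed.*

*(i) Every regular estimator, even one that depends on $F$, $h$ and $r$, satisfies*
$$\mathbb P[D_k(A_n)\ge r]\ge\exp\{-(\Gamma(h)+o(1))r\}.$$

*(ii) If $\sqrt r\ll\Lambda$, the quantile LASSO is regular. If also $\Lambda\ll\Delta$, then*
$$\mathbb P[D_k(\widehat{\mathcal A}_n)\ge r]=\exp\{-(\Gamma(h)+o(1))r\}.$$

*(iii) Suppose that all jumps have size $h$, that $K^*\to\infty$, that $\log K^*\ll\min(\Lambda^2,\Delta)$, and that $\Lambda\ll\Delta$. Then*
$$\frac{\mathcal E(\widehat{\mathcal A}_n)}{\log K^*}\longrightarrow\frac1{\Gamma(h)}\qquad\text{in probability.}$$

**Remark 3.2.** For each $\delta$, the proof of (i) uses a single sequence $Q_n$. Under it, the quantile change at $t_k^*$ is replaced by two changes of fixed size at $t_k^*\pm R$. So (i) also applies to every estimator with Hausdorff error $o_{\mathbb P}(r)$ in these piece-wise constant quantile models. As in [8], such models allow the shape of the error distribution to vary. The bound need not hold for a method that relies on identically distributed errors.

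Theorem 3.2(i) shows that the jump set must be pruned if it is to estimate $K^*$. Choose $\gamma>0$ and an integer $m\ge1$, and start with the anchor $a=1$. Report the first $i>a$ with $|\widehat u_i-\widehat u_a|>2\gamma$, move the anchor to $a=i+2m$, and repeat until the sample is exhausted. The reported points form a set $\widetilde{\mathcal A}_n\subseteq\widehat{\mathcal A}_n$. Like the filter of [9], this rule uses only the fitted values.

**Theorem 3.4.** *Assume (B1). Put $\kappa=\min\{F(\gamma)-\tau,\tau-F(-\gamma)\}$ and $\theta=2\Lambda/\Delta$. If $4\gamma<h_{\min}$, $4m<\Delta$ and $\theta\le\kappa/2$, then*
$$\mathbb P[|\widetilde{\mathcal A}_n|\ne K^*]\le8K^*e^{-2\kappa^2m}+2n^2e^{-8\kappa\Lambda},$$
*and, for $2m<r\le\Delta$,*
$$\mathbb P[\mathcal E(\widetilde{\mathcal A}_n)\ge r]\le K^*\psi\big((r-2m)\Gamma_\theta(h_{\min}-4\gamma)\big).$$

Under (B1)–(B3), let $r\to\infty$ with $r\le\Delta/2$. Take $m=\lfloor\sqrt r\rfloor$, and let $\gamma\to0$ slowly enough that $\kappa^2m\to\infty$, $\kappa\Lambda\ge\log n$ and $\kappa\Delta\ge4\Lambda$. Then
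$$\mathbb P[|\widetilde{\mathcal A}_n|=K^*]\to1,\qquad \mathbb P[\mathcal E(\widetilde{\mathcal A}_n)\ge r]=\exp\{-(\Gamma(h_{\min})+o(1))r\}.$$
The lower bound follows from $\widetilde{\mathcal A}_n\subseteq\widehat{\mathcal A}_n$ and Theorem 3.3(ii). The same inclusion shows that the pruned estimator is regular.

## 4. Numerical Illustration

The simulation design of [2] has levels $0,2,1$, so $h_{\min}=1$. The table evaluates our formulas at $\tau=1/2$ for the three error laws used there. No simulation is involved. The last column gives the smallest $r$ with $\psi(r\Gamma(1))\le0.05$.

| Errors | $\Gamma(1)$ | $\Gamma^\circ(1)$ | $r$ |
|---|---|---|---|
| Standard normal | 0.159 | 0.314 | 30 |
| Student $t_3$ | 0.130 | 0.232 | 37 |
| Cauchy | 0.091 | 0.144 | 53 |

For example, with Cauchy errors the fit has a jump within 53 positions of a given unit change with probability at least $0.95$, once $\Lambda/\Delta$ is small enough. This holds however large $n$ is. In the same design with $\Lambda\asymp\sqrt{n\log n}$, the probability of exactly two fitted jumps has order $(\log n/n)^2$.

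For small jumps, a Taylor expansion gives
$$\Gamma(h)\sim\frac{f(0)^2h^2}{4\tau(1-\tau)},\qquad\Gamma^\circ(h)\sim2\Gamma(h).$$

## 5. Conclusion and Final Remarks

The two exponents correspond to two ways of making an error. Without conditioning, the cheapest error is a plateau at an intermediate level that covers both sides of the change-point. When the fit has exactly $K^*$ jumps, no extra plateau is available. An existing plateau must then extend into the neighboring segment, which is less likely.

The first exponent is the efficiency bound of the quantile model, and the quantile LASSO attains it without knowledge of the error distribution. We have not determined the subexponential factors in the two tails.

## A. APPENDIX: Proofs

The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

### A.1 Auxiliary lemmas and their proofs

**Lemma A.1.** *A vector $\widehat u$ solves (1) if and only if there are $\xi_1,\dots,\xi_{n+1}\in[-\Lambda,\Lambda]$ such that $\xi_1=\xi_{n+1}=0$, $\xi_i=\Lambda\,\mathrm{sign}(\widehat u_i-\widehat u_{i-1})$ at every jump, and*
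$$\mathbf 1\{Y_i<\widehat u_i\}-\tau\le\xi_{i+1}-\xi_i\le\mathbf 1\{Y_i\le\widehat u_i\}-\tau\qquad(1\le i\le n).$$
*A path $\xi$ that satisfies these conditions for one solution satisfies them for all solutions.*

**Proof.** The conditions say that zero is a subgradient of the objective at $\widehat u$. Given such a path, every $u$ satisfies
$$\rho_\tau(Y_i-u_i)\ge(\xi_{i+1}-\xi_i)(u_i-Y_i),\qquad \Lambda|u_i-u_{i-1}|\ge\xi_i(u_i-u_{i-1}).$$
The sum of all right sides does not depend on $u$, and $\widehat u$ gives equality throughout. So does every other solution, and these equalities are the stated conditions. ∎

Write $W_v(t)=\sum_{i<t}(\mathbf 1\{Y_i\le v\}-\tau)$. Summing the inequalities of Lemma A.1 gives
$$\widehat u\le v\text{ on }[s,t)\ \Longrightarrow\ W_v(t)-W_v(s)\ge\xi_t-\xi_s,\tag{5}$$
$$\widehat u>v\text{ on }[s,t)\ \Longrightarrow\ W_v(t)-W_v(s)\le\xi_t-\xi_s,\tag{6}$$
$$\widehat u\ge v\text{ on }[s,t)\ \Longrightarrow\ \sum_{s\le i<t}(\mathbf 1\{Y_i<v\}-\tau)\le\xi_t-\xi_s.\tag{7}$$

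**Lemma A.2.** *Let $\bar B_j$ be the mean of the first $j$ terms of an i.i.d. Bernoulli$(p)$ sequence. For $0<p<x<1$,*
$$\mathbb P[\exists j\ge r:\bar B_j\ge x]\le e^{-rd(x,p)}.$$
*For $0<x<p<1$, the same bound holds for $\{\exists j\ge r:\bar B_j\le x\}$.*

**Proof.** The likelihood ratio of Bernoulli$(x)$ to Bernoulli$(p)$ is a nonnegative martingale with mean one. On the event in question it reaches $e^{rd(x,p)}$. Apply Ville's maximal inequality. ∎

The next lemma restricts the jumps inside a window, whatever the data outside it.

**Lemma A.3.** *Suppose that, for some $v$, the oscillation of $W_v$ on $[a,b]$ is less than $2\Lambda$. If a solution jumps at $t\in(a,b)$, then $W_v(t)$ is the maximum or the minimum of $W_v$ on at least one of $[a,t]$ and $[t,b]$.*

**Proof.** Let the jump be upward, so that $\xi_t=\Lambda$. Then $\widehat u_{t-1}\le v$ or $\widehat u_t>v$.

In the first case, take the smallest $s\ge a$ with $\widehat u\le v$ on $[s,t)$. If $s>a$, then $s$ is a downward jump, and (5) gives $W_v(t)-W_v(s)\ge2\Lambda$. This is excluded, so $s=a$. Now (5) gives $W_v(t)-W_v(s')\ge\Lambda-\xi_{s'}\ge0$ for all $s'\in[a,t]$.

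In the second case, the same argument with (6) shows that $W_v(t)$ is the maximum on $[t,b]$.

At a downward jump we have $\widehat u_{t-1}>v$ or $\widehat u_t\le v$. These cases give, in the same way, the minimum on $[a,t]$ or on $[t,b]$. ∎

For Theorem 3.2 we need the probability that $\xi$ stays in $[-\Lambda,\Lambda]$ along a whole segment. Take $N$ i.i.d. continuous observations with ranks $R_1,\dots,R_N$. For $M=\tau N+y\in[0,N]$, define
$$S_j^y=\sum_{i\le j}(w_i-\tau),\qquad w_i=\min\{1,(M-R_i+1)_+\}.$$
The increments are exchangeable and bounded by one, and $S_N^y=y$. The weights are nondecreasing in $y$, so
$$|S_j^y-S_j^{y'}|\le|y-y'|.\tag{8}$$
If a solution is constant on these $N$ positions, Lemma A.1 shows that almost surely $\xi$ has the increments of $S^y$ there, where $y$ is the total increase of $\xi$.

**Lemma A.4.** *Assume (B3), and let $\Delta/2\le N\le n$. Let $\sigma,\sigma'\in\{-1,0,1\}$ be not both zero, and put*
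$$\omega=N^{-1/2}+|\sigma'-\sigma|\Lambda/N,\qquad\pi=\omega^{|\sigma|+|\sigma'|}.$$
*The following bounds hold uniformly for large $n$.*

*(i) For $x\ge1$ and $y=(\sigma'-\sigma)\Lambda$,*
$$\mathbb P\big[\max_j|\sigma\Lambda+S_j^y|\le\Lambda+x\big]\le Cx^2\pi.$$

*(ii) If $|a-\sigma\Lambda|\le2$ and $|b-\sigma'\Lambda|\le2$, then*
$$\mathbb P\big[\max_j|a+S_j^{b-a}|\le\max(|a|,|b|)\big]\ge c\pi.$$

**Proof.** (i) Replacing $M$ by $\lfloor M\rfloor$ changes every prefix or suffix sum by less than one. The weights are then i.i.d. Bernoulli$(p)$ variables conditioned to have sum $Np$, where $p=\lfloor M\rfloor/N$. Note that $|p-\tau|\le\omega\to0$.

Let $\ell=\lfloor N/3\rfloor$. Relative to the unconditioned law, the joint density of the first $\ell$ and the last $\ell$ weights is at most
$$\frac{\max_j\mathbb P[\mathrm{Bin}(N-2\ell,p)=j]}{\mathbb P[\mathrm{Bin}(N,p)=Np]}\le C,$$
by Stirling's formula. If $\sigma\ne0$, the event bounds the first $\ell$ prefix sums on one side by $x+1$. If $\sigma'\ne0$, it does the same for the first $\ell$ suffix sums. It therefore suffices to prove
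$$\mathbb P[X_j\ge0\text{ for all }j\le\ell]\le Cx\omega\tag{9}$$
for a random walk started at $X_0=x+1$. Its i.i.d. steps are bounded by one, have mean at most $\omega$ in absolute value, and have second moment at least $c_1=\min(\tau,1-\tau)^2$.

Put $L=c_1/(16\omega)$. We may assume $x+1\le L$, since otherwise (9) is trivial. Let $T$ be the exit time from $[0,L]$, and let $q=\mathbb P[X_T>L]$. Before time $T$, the increments of $X_j^2$ have conditional mean at least $c_1-2L\omega\ge c_1/2$. Optional stopping gives
$$qL-1\le x+1+\omega\,\mathbb ET,\qquad \mathbb ET\le\frac2{c_1}(1+4qL^2).$$
The second inequality implies $\omega\,\mathbb ET\le2\omega/c_1+qL/2$. Hence $qL\le Cx$ and $\mathbb ET\le CxL$. The probability in (9) is at most $q+\mathbb ET/\ell$, which is at most $Cx\omega$ because $\omega^2\ge1/N$.

(ii) Put $y=b-a$. We use two facts. First,
$$\max_j|S_j^y-jy/N|=O_{\mathbb P}(\sqrt N)=o_{\mathbb P}(\Lambda).\tag{10}$$
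This follows from Doob's inequality for the martingale $(S_j^y-jy/N)/(N-j)$, $j\le N/2$, and for its time reversal.

Second, a sequence with terms at most one and sum $s\ge0$ has at least $\max(1,s)$ cyclic rotations whose prefix sums are all nonnegative. One such rotation starts at a minimum of the partial sums. To count them, extend the sequence periodically and consider the minimum of the present and future partial sums. It increases by $s$ over one period. It increases only at starting points of such rotations, and by at most one each time. Reversing the order or the signs gives the analogous statements for suffix sums and for nonpositive sums.

Suppose that $\sigma=\sigma'=1$; the case $-1$ is symmetric. The event that all cyclic partial sums are at most $\Lambda$ in absolute value is invariant under rotation, and by (10) its probability tends to one. If $y\le0$, some rotation has nonpositive prefix sums. If $y\ge0$, some rotation has nonnegative suffix sums. On the invariant event, this rotation keeps the path in $[a-\Lambda,\max(a,b)]$. By exchangeability the required probability is at least $(1-o(1))/N$.

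Now suppose that $\sigma<\sigma'$; the opposite case is symmetric. Then $y\ge\Lambda-4$. Split the increments into two halves. Let $O$ be the event that, for each half, the total is within $\Lambda/10$ of $y/2$, and every cyclic partial sum is within $\Lambda/10$ of its proportional share of that total. This event is invariant under separate rotations of the halves, and $\mathbb P[O]\to1$ by (10).

On $O$, the path lies in $[a-\Lambda/10,b]$ during the first half and in $[a,b+\Lambda/10]$ during the second. If $\sigma=-1$, we also require nonnegative prefix sums in the first half. If $\sigma'=1$, we require nonnegative suffix sums in the second half. These requirements give the event in (ii). Each half has total at least $\Lambda/4$, so each requirement is met by a fraction at least $c\Lambda/N$ of the rotations. Since $\omega\asymp\Lambda/N$ in this case, the claim follows. ∎

### A.2 Proofs of Theorems

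**Proof of Theorem 3.1.** We work under the assumptions of Remark 3.1. Generate the observations successively by applying their conditional quantile functions to i.i.d. uniform variables $U_i$. Write $t=t_k^*$, and suppose that $G_0$ applies on the left. The other case is the mirror image of what follows. Simultaneously for all $z$,
$$\mathbf 1\{Y_i<z\}\ge\mathbf 1\{U_i<G_0(z)\}\quad(t-\Delta\le i<t),$$
$$\mathbf 1\{Y_i\le z\}\le\mathbf 1\{U_i\le G_1(z)\}\quad(t\le i<t+\Delta).$$

Suppose that some solution, for some $\Lambda\le\theta\Delta/2$, satisfies $v\le\widehat u\le v+\gamma$ on $[t-r,t+r)$. Take the largest $j\in[r,\Delta]$ such that $\widehat u\le v+\gamma$ on $[t,t+j)$. If $j<\Delta$, then $t+j$ is an upward jump and $\xi_{t+j}-\xi_t\ge0$. If $j=\Delta$, then $\xi_{t+j}-\xi_t\ge-2\Lambda\ge-\theta j$. By (5), the number $p=G_1(v+\gamma)$ satisfies
$$\#\{i\in[t,t+j):U_i\le p\}\ge(\tau-\theta)j\quad\text{for some }j\in[r,\Delta].\tag{11}$$
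Similarly, take the largest $j\in[r,\Delta]$ with $\widehat u\ge v$ on $[t-j,t)$. By (7), the number $p=G_0(v)$ satisfies
$$\#\{i\in[t-j,t):U_i<p\}\le(\tau+\theta)j\quad\text{for some }j\in[r,\Delta].\tag{12}$$

Let $Z_1$ be the supremum of $d_-(\tau-\theta,p)$ over all $p\in[0,1]$ satisfying (11). Let $Z_0$ be the supremum of $d_+(\tau+\theta,p)$ over all $p\in[0,1]$ satisfying (12). These variables are independent, and they depend on neither $\Lambda$ nor the solution. We have shown that $Z_0+Z_1$ is at least the exponent (4).

For $x>0$, choose $p_x<\tau-\theta$ with $d(\tau-\theta,p_x)=x/r$. Condition (11) is monotone in $p$, so $rZ_1>x$ implies that $p_x$ satisfies it. Lemma A.2 gives $\mathbb P[rZ_1>x]\le e^{-x}$, and the same argument applies to $Z_0$. Thus $r(Z_0+Z_1)$ is stochastically dominated by a sum of two independent standard exponential variables, whose tail is $\psi$.

Under (B1), the exponent (4) equals $\Gamma_\theta(h_k-\gamma)$. Finally, $D_k(\widehat{\mathcal A}_n)\ge r$ means that $\widehat u$ is constant on $[t-r,t+r)$. Taking $\gamma=0$ and a union bound gives (3). ∎

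**Proof of Theorem 3.2.** Let $E=\{|\widehat{\mathcal A}_n|=K^*\}$, and on $E$ put $J=\max_k|\widehat t_k-t_k^*|$. Fix $0<\eta<h_{\min}/2$. Constants may depend on $\eta$. Note that
$$\Pi_n=\prod_{k=1}^{K^*+1}\omega_k^{|\sigma_{k-1}|+|\sigma_k|}\ge n^{-K^*},$$
and that $\Pi_n\to0$ by (B3).

*Step 1: the fitted levels.* Let $\beta=\frac12\min\{F(\eta)-\tau,\tau-F(-\eta)\}$. Let $\Omega$ be the event that $\mathcal E(\widehat{\mathcal A}_n)<\beta\Delta/4$ and that, on every true segment, the empirical distribution function of the errors is at least $\tau+\beta$ at $\eta$ and at most $\tau-\beta$ at $-\eta$. Theorem 3.1 and Hoeffding's inequality give $\mathbb P[\Omega^c]\le Ce^{-c\Delta}$.

On $E\cap\Omega$ we have $J<\beta\Delta/4$. Let $v_k$ be the value of the $k$th fitted plateau. By (5) and (7), the sums over this plateau satisfy
$$\sum(\mathbf 1\{Y_i<v_k\}-\tau)\le2\Lambda,\qquad\sum(\mathbf 1\{Y_i\le v_k\}-\tau)\ge-2\Lambda.$$
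Summing over the true segment instead changes each sum by at most $2J$. For large $n$ we have $2\Lambda+2J<\beta N_k$, and hence $|v_k-\mu_k^*|\le\eta$. In particular, the $k$th fitted jump has sign $\sigma_k$.

*Step 2: the upper bound.* Fix $0\le j<\beta\Delta/4$ and work on $E\cap\Omega\cap\{J=j\}$. The fit is constant on each of the deterministic intervals
$$I_k=[t_{k-1}^*+j,\ t_k^*-j),$$
and $I_k$ has length at least $N_k/2$.

The steps of $\xi$ are bounded by one. So its values at the two ends of $I_k$ are within $2j$ of $\sigma_{k-1}\Lambda$ and $\sigma_k\Lambda$. By (8), the path $S^y$ built from the observations in $I_k$, with $y=(\sigma_k-\sigma_{k-1})\Lambda$, satisfies
$$\max_i|\sigma_{k-1}\Lambda+S_i^y|\le\Lambda+6j.\tag{13}$$
The events (13) involve disjoint sets of observations. By Lemma A.4(i), their joint probability is at most $C(1+j)^{2K^*+2}\Pi_n$.

If $j\ge1$, then $\widehat t_k=t_k^*\pm j$ for some $k$. Suppose that $\sigma_k=1$. If $\widehat t_k=t_k^*+j$, then (5) and Step 1 give
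$$\sum_{t_k^*\le i<t_k^*+j}(\mathbf 1\{Y_i\le\mu_k^*+\eta\}-\tau)\ge\Lambda-\xi_{t_k^*}\ge0.$$
The probability that this sum is nonnegative is at most $\exp\{-j\,d(\tau,F(\eta-h_k))\}$. If $\widehat t_k=t_k^*-j$, then (7) gives
$$\sum_{t_k^*-j\le i<t_k^*}(\mathbf 1\{Y_i<\mu_{k+1}^*-\eta\}-\tau)\le0,$$
which has probability at most $\exp\{-j\,d(\tau,F(h_k-\eta))\}$. For $\sigma_k=-1$ the two bounds are interchanged.

These sums involve only observations outside all the intervals $I_l$, so they are independent of the events (13). A union bound over $k$ and the two directions gives
$$\mathbb P[E\cap\Omega\cap\{J=j\}]\le C\,\Pi_n(1+j)^{2K^*+2}e^{-j\Gamma^\circ(h_{\min}-\eta)}.\tag{14}$$

*Step 3: a lower bound for $\mathbb P[E]$.* We construct an event on which every solution jumps exactly at the true change-points. Call an observation assigned to plateau $k$ *low* if it is below $\mu_k^*-\eta$, and *high* if it is above $\mu_k^*+\eta$. Give $\xi$ the increment $1-\tau$ at an observation required to be low, and $-\tau$ at one required to be high.

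Set $\xi_1=\xi_{n+1}=0$ and $\xi_{t_k^*}=\sigma_k\Lambda$. At an upward jump, require the last observation of the left plateau to be low and the first of the right plateau to be high. At a downward jump, require the reverse. These requirements have a fixed positive probability.

The remaining observations of segment $k$ form an i.i.d. block. The values $a,b$ of $\xi$ at its ends are now prescribed. They lie in $(-\Lambda,\Lambda)$, within distance two of $\sigma_{k-1}\Lambda$ and $\sigma_k\Lambda$. Define $\xi=a+S^{b-a}$ on the block, and require the event of Lemma A.4(ii).

Require also that the order statistics of the block with ranks $\lceil M\rceil$ and $\lceil M\rceil+1$ lie within $\eta$ of $\mu_k^*$. This has probability tending to one, and it is independent of the ranks. All the requirements together have probability at least $c\Pi_n$.

On this event, give plateau $k$ the value of the order statistic of rank $\lceil M\rceil$ in its block. The resulting vector and the path $\xi$ satisfy Lemma A.1. Any other solution satisfies the lemma with the same path. It cannot jump elsewhere, because $|\xi_i|<\Lambda$ there. Its plateau values lie between the two order statistics, so it jumps at every $t_k^*$. Therefore $\mathbb P[E]\ge c\Pi_n$.

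Summing (14) over $j$ and using $e^{-c\Delta}=o(\Pi_n)$ gives $\mathbb P[E]\le C\Pi_n$. This proves (i).

*Step 4: a displaced jump.* Choose $k$ with $h_k=h_{\min}$. We describe how to move an upward jump to $s=t_k^*+r$. The other cases follow by time reversal and by the substitution $(Y,\tau)\mapsto(-Y,1-\tau)$.

Repeat Step 3 with the $k$th jump at $s$, and treat the $r-1$ observations in $[t_k^*,s-1)$ separately. Require that $l=\lceil\tau(r-1)\rceil$ of them be low for plateau $k$ and that the rest be high. Require also that all suffix sums of their increments lie in $[0,\Lambda]$.

Their total increment is a deterministic number in $[0,1)$. Given the counts, the rotation argument and the bound (10) show that the suffix condition has probability at least $1/(2r)$ for large $n$. The extra requirements thus have probability at least
$$\frac1{2r}\binom{r-1}{l}F(-h_k-\eta)^l\big(1-F(-h_k+\eta)\big)^{r-1-l}.$$
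By Stirling's formula this equals $\exp\{-r(e_\eta+o(1))\}$, where $e_\eta\to d(\tau,F(-h_k))$ as $\eta\downarrow0$.

The path $\xi$ stays in $(-\Lambda,\Lambda)$ on $[t_k^*,s)$, and $\xi_{t_k^*}$ is a deterministic number in $(\Lambda-2,\Lambda)$. The remaining blocks are i.i.d., with lengths asymptotic to those of the true segments. Step 3 applies to them unchanged, and every solution then has the prescribed $K^*$ jumps.

Displacement in the opposite direction gives the exponent $d(\tau,F(h_k))$. Choosing the cheaper direction, using (i) and letting $\eta\downarrow0$, we obtain
$$\liminf r^{-1}\log\mathbb P[J\ge r\mid E]\ge-\Gamma^\circ(h_{\min}).$$
Conversely, (14) and (i) give
$$\mathbb P[J\ge r\mid E]\le C\sum_{j\ge r}(1+j)^{2K^*+2}e^{-j\Gamma^\circ(h_{\min}-\eta)}+Cn^{K^*}e^{-c\Delta}.$$
The last term is negligible because $r+\log n\ll\Delta$. Letting $\eta\downarrow0$ proves (ii). ∎

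**Proof of Theorem 3.3.** Write $t=t_k^*$ and $\Gamma=\Gamma(h)$, and fix $\delta\in(0,1/2]$.

(i) Let $z^*\in(0,h)$ attain the minimum in (2). Put $v=\min(\mu_k^*,\mu_{k+1}^*)+z^*$ and $p_i=\mathbb P[Y_i\le v]$. For $i\in[t-R,t+R)$, multiply the density of $Y_i$ by $\tau/p_i$ on $(-\infty,v]$ and by $(1-\tau)/(1-p_i)$ on $(v,\infty)$. This defines a law $Q_n\in\mathcal Q_{n,\delta}$.

The variable $\log(dQ_n/d\mathbb P)$ is a sum of $2R$ independent bounded terms, and its mean under $Q_n$ is $R\Gamma$. For any events $B_n$ and any $\eta>0$, the law of large numbers gives
$$\mathbb P[B_n]\ge e^{-R(\Gamma+\eta)}\big(Q_n[B_n]-o(1)\big).\tag{15}$$
Take $B_n=\{D_k(A_n)\ge r\}$, use regularity, and let $\eta,\delta\downarrow0$.

(ii) Take any $Q_n\in\mathcal Q_{n,\delta}$, with its level $v$. Let $B_n$ be the event that both of the following hold:

- The oscillation of $W_v$ on $[t-R,t+R]$ is less than $2\Lambda$.
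- On each of $[t-R,t-r]$ and $[t+r,t+R]$, the path $W_v$ goes strictly above its maximum on $[t-r,t+r]$ and strictly below its minimum there.

By Lemma A.3, on $B_n$ no solution jumps in $(t-r,t+r)$.

Under $Q_n$, the increments of $W_v$ in the window are i.i.d. centered Bernoulli variables. The oscillation is $O_{\mathbb P}(\sqrt r)$, so the first condition has probability tending to one. The second describes a nonempty open set of continuous paths on $[-1-\delta,1+\delta]$, which has positive Wiener measure. Donsker's theorem gives $\liminf Q_n[B_n]>0$. Hence the quantile LASSO is regular.

The lower bound now follows from (i). The upper bound follows from Theorem 3.1 with $\theta=2\Lambda/\Delta\to0$.

(iii) For $r=\lceil(1+\delta)\log K^*/\Gamma\rceil$, the right side of (3) tends to zero.

For $r=\lfloor(1-\delta)\log K^*/\Gamma\rfloor$, consider the event $B_n$ of part (ii) at each change-point, with the level $v$ of part (i). These events are independent, since $R\ll\Delta$. Their probabilities depend only on the direction of the jump, and by (15) each is at least $(K^*)^{-(1-\delta^2)+o(1)}$. With probability tending to one at least one of them occurs, and then $\mathcal E(\widehat{\mathcal A}_n)\ge r$. Since $\delta$ is arbitrary, the claim follows. ∎

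**Proof of Theorem 3.4.** Call an index *interior* if it lies outside all the windows $[t_k^*-m,t_k^*+m)$, $1\le k\le K^*$. Suppose that $\widehat u$ is within $\gamma$ of the true level at every interior index.

Start from an interior anchor in segment $k\le K^*$. Since $h_k>4\gamma$, the next reported point lies in $[t_k^*-m,t_k^*+m]$. The new anchor lies in $[t_k^*+m,t_k^*+3m]$, and it is interior because $4m<\Delta$. Nothing is reported after the anchor reaches the last segment. Hence $|\widetilde{\mathcal A}_n|=K^*$.

Now suppose that $\widehat u_i>v=\mu_k^*+\gamma$ at an interior index of segment $k$. Let $[a,b)$ be the largest subinterval of this segment that contains $i$ and on which $\widehat u>v$. Then $\xi_a=\Lambda$ unless $a=t_{k-1}^*$, and $\xi_b=-\Lambda$ unless $b=t_k^*$. By (6) and $\xi_1=\xi_{n+1}=0$, one of the following holds:

1. $W_v(b)-W_v(a)\le-\Lambda$.
2. One endpoint is a change-point, $b-a\ge m$, and $W_v(b)-W_v(a)\le0$.
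3. The interval is the whole segment, and $W_v(b)-W_v(a)\le2\Lambda\le\kappa N_k/2$.

The increments of $W_v$ on the segment have mean at least $\kappa$. For an interval of length $\ell$, Hoeffding's inequality bounds the probability of case 1 by
$$\exp\{-2(\kappa\ell+\Lambda)^2/\ell\}\le e^{-8\kappa\Lambda},$$
and there are at most $n^2$ intervals. By Lemma A.2 and Pinsker's inequality, case 2 has total probability at most $2K^*e^{-2\kappa^2m}$. Case 3 has total probability at most $(K^*+1)e^{-\kappa^2\Delta/2}\le2K^*e^{-2\kappa^2m}$. Deviations below $\mu_k^*-\gamma$ are treated in the same way using (5). Adding the bounds proves the first inequality.

Finally, suppose that no point is reported in $(t_k^*-r,t_k^*+r)$. Let $a$ be the anchor set by the last report at or before $t_k^*-r$, or $a=1$ if there is none. Then $a\le t_k^*-r+2m$, and $|\widehat u_i-\widehat u_a|\le2\gamma$ for $a\le i<t_k^*+r$. So the oscillation of $\widehat u$ is at most $4\gamma$ on $[t_k^*-(r-2m),t_k^*+(r-2m))$. Theorem 3.1 and a union bound give the second inequality. ∎
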